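# Perturbation Instead of Look-Ahead: Convergence Bounds for Randomized BiCG and CGS, and Negative Curvature Directions from Plain CG

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study conjugate gradient (CG) recurrences on indefinite and nonsymmetric systems, when breakdown is handled by perturbing the data and the recurrence is left unchanged. Real arithmetic is assumed exact. Our main result is an a priori convergence bound for the biconjugate gradient method (BiCG). Take a real nonsingular diagonalizable matrix with eigenvector condition number $\kappa$, any right-hand side, and a Gaussian shadow vector. With probability $1-\delta$, the error at step $k$ obeys the classical spectral bound of full GMRES, up to a factor $O(\kappa k\sqrt{k+\ln(1/\delta)}/\delta)$ that does not depend on the dimension. For an arbitrary real nonsingular matrix, after a further random rank-one perturbation, the squared method CGS obeys the square of a pseudospectral bound, up to polynomial factors. For symmetric matrices and a randomly perturbed right-hand side, the first negative curvature direction of plain CG satisfies the Moré–Sorensen conditions almost surely, provided the inner iteration is not truncated earlier. Finally, with an explicit infinitesimal perturbation, five grossdigits suffice to cross any number of breakdowns of any length.

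## 1 Introduction

We consider a large real linear system $Ax=b$, where $A$ is indefinite or nonsymmetric and only a few vectors can be stored. A leading example is Newton's equation for a nonconvex function, where a direction of negative curvature is also wanted [1,2]. The CG method and its nonsymmetric versions BiCG [3,4] and CGS [5] have the right cost. However, they divide by scalars that may vanish or be arbitrarily small. The usual remedy changes the recurrence, through planar, composite or look-ahead steps [6–8].

De Leone, Fasano and Sergeyev [9] proposed instead to keep the recurrence and to replace a zero pivot by an infinitesimal, expressed with the numeral ① (grossone). De Leone, Fasano, Roma and Sergeyev [10] used this idea to compute negative curvature directions. The analysis in [10] treats a symmetric matrix and a single exact breakdown. It leads to a general question: *can a perturbation alone make the plain recurrences reliable?*

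For BiCG, the main difficulty is convergence. Let $\Pi_k$ be the set of polynomials $q$ of degree at most $k$ with $q(0)=1$, and for a bounded set $S\subset\mathbb C$ put

$$
\phi_k(S)=\min_{q\in\Pi_k}\ \sup_{z\in S}|q(z)|. \tag{1}
$$

If $A=V\Lambda V^{-1}$ and $\kappa=\|V\|\|V^{-1}\|$, then $k$ steps of GMRES reduce the residual by the factor $\kappa\,\phi_k(\operatorname{spec}A)$ or better, at the price of storing $k$ vectors [11]. Optimal short recurrences exist only for special matrices [12].

To our knowledge, no comparable a priori bound is available for BiCG or CGS on general nonsymmetric matrices. Bank and Chan [7] assume an inf-sup condition on the Krylov spaces. The bounds of Tong and Ye [13] involve matrices generated by the run. Greenbaum [14] showed that, for about $n/2$ steps, a suitable shadow vector makes the two-sided Lanczos process reproduce any three-term recurrence. Joubert [15] showed that a generic shadow vector excludes exact breakdown, which gives no rate. Sonneveld [16] explained the observed closeness of related methods to GMRES by a heuristic model with fully random test spaces.

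We prove the following results, all in exact real arithmetic.

- If $A$ is nonsingular and diagonalizable and the shadow vector is Gaussian, the BiCG error obeys the GMRES bound up to a factor of order $\kappa k^{3/2}$, at any fixed confidence level. A small Gaussian perturbation of a given shadow vector is also enough, with a factor inversely proportional to its size (Theorem 5.1).
- If $A$ is only assumed nonsingular, randomized CGS obeys the square of a pseudospectral bound, up to polynomial factors. This uses a random rank-one perturbation of $A$, which changes the solution only by a scalar factor (Theorem 5.2).
- If $A$ is symmetric with a negative eigenvalue and $b$ is randomly perturbed, then with high probability the first negative curvature direction of CG attains a fraction of $\lambda_{\min}(A)$ that is independent of the eigenvalues of $A$ (Theorem 5.3 and Corollary 5.1). No additional vector is stored, and the nonsingularity hypothesis of [10] is not needed.
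- With an explicit infinitesimal perturbation, CG and BiCG recover every existing Petrov–Galerkin iterate when each operation keeps only five grossdigits (Theorem 6.1).

The convergence bounds rest on one observation. The CGS error is the gradient, with respect to the shadow vector, of a quotient of two Hankel determinants. The quotient itself is controlled by the best polynomial. At a Gaussian point, the gradient of a rational function is rarely much larger than its value.

Section 2 recalls the recurrences. Sections 3 and 4 contain the probabilistic and algebraic tools. Section 5 treats random perturbations and Sect. 6 infinitesimal ones. Section 7 reports conclusions and limitations.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathcal K_k(A,b)=\operatorname{span}\{b,\dots,A^{k-1}b\}$. The degree of the minimal polynomial of $b\ne0$ with respect to $A$ is $n_b$. For nonsingular $A$ we put $x_*=A^{-1}b$. The symbols $g,g'$ denote independent standard Gaussian vectors, and $0<\delta<1$.

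## 2 Breakdown and Negative Curvature in Short Recurrences

Table 1 reports BiCG. For $A=A^T$ and $c=b$ it reduces to CG, and $\sigma_k=p_k^TAp_k$ is the pivot.

**Table 1** The BiCG method with shadow vector $c$

| | |
|---|---|
| **Data** | $x_0=0$, $\ r_0=p_0=b$, $\ \hat r_0=\hat p_0=c$, $\ \rho_0=c^Tb$ |
| **Step $k$** | $\sigma_k=\hat p_k^TAp_k$, $\ \alpha_k=\rho_k/\sigma_k$, $\ x_{k+1}=x_k+\alpha_kp_k$ |
| | $r_{k+1}=r_k-\alpha_kAp_k$, $\ \hat r_{k+1}=\hat r_k-\alpha_kA^T\hat p_k$. If $r_{k+1}=0$, stop. |
| | $\rho_{k+1}=\hat r_{k+1}^Tr_{k+1}$, $\ \beta_k=\rho_{k+1}/\rho_k$ |
| | $p_{k+1}=r_{k+1}+\beta_kp_k$, $\ \hat p_{k+1}=\hat r_{k+1}+\beta_k\hat p_k$ |

Define the moment functional, the moment matrices and their determinants by

$$
\mu(q)=c^Tq(A)b,\qquad H_k^{(s)}=\big[\mu(z^{i+j+s})\big]_{i,j=0}^{k-1},\qquad \tau_k^{(s)}=\det H_k^{(s)},\qquad \tau_0^{(s)}=1 .
$$

Here $s\in\{0,1\}$, and $s=-1$ is also allowed if $A$ is nonsingular.

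We use the following classical facts (see [8]). Suppose $\rho_j\sigma_j\ne0$ for $j<k$. Then $r_k=R_k(A)b$ and $p_k=S_k(A)b$, where $R_k$ and $S_k$ have degree $k$ and leading coefficient $\ell_k=\prod_{j<k}(-\alpha_j)$. Moreover $R_k(0)=1$, and

$$
\mu(R_kq)=\mu(zS_kq)=0\qquad(\deg q<k), \tag{2}
$$

$$
\rho_k=\mu(R_k^2)=\ell_k^2\,\frac{\tau^{(0)}_{k+1}}{\tau^{(0)}_k},\qquad
\sigma_k=\mu(zS_k^2)=\ell_k^2\,\frac{\tau^{(1)}_{k+1}}{\tau^{(1)}_k}. \tag{3}
$$

Hence the first $k$ steps are free of breakdown exactly when $\tau_j^{(0)}\tau_j^{(1)}\neq0$ for all $j\le k$.

Whenever $H_k^{(1)}$ is nonsingular, the first condition in (2) determines a unique $R_k\in\Pi_k$, even after an earlier breakdown. The vector $q(A)b$ with $q=(1-R_k)/z$ is then the $k$th *Petrov–Galerkin iterate*.

The CGS method [5] uses the same scalars $\rho_k,\sigma_k$ and produces iterates with residual $R_k(A)^2b$. It needs a fixed number of vectors, two products with $A$ per step, and none with $A^T$. If a method terminates, we keep its iterates constant afterwards.

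Consider now a method that minimizes $f\in C^2(\mathbb R^n)$ and generates points $\xi_j$. Following [1,10], its negative curvature directions should satisfy the next conditions.

**Assumption 2.1** The directions $d_j$ are bounded, and

(a) $\nabla f(\xi_j)^Td_j\le0$ and $d_j^T\nabla^2f(\xi_j)d_j\le0$;

(b) if $d_j^T\nabla^2f(\xi_j)d_j\to0$, then $\min\{0,\lambda_{\min}(\nabla^2f(\xi_j))\}\to0$.

The methods of [2,10,17] seek such directions as a by-product of solving Newton's equation. A different route is a separate run of CG with a random right-hand side and a shift fixed by a prescribed tolerance [18].

## 3 A Small-Value Estimate for Rational Functions

We use the standard bound

$$
\mathbb P\Big(\|g\|>\sqrt m+\sqrt{2\ln(1/\delta)}\Big)\le\delta\qquad(g\in\mathbb R^m). \tag{4}
$$

The next lemma is a form of Kane's relative anticoncentration inequality [19]. Its proof combines his rotation argument with the classical proof of Kolmogorov's weak-type inequality.

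**Lemma 3.1** *Let $F=P/Q$, where $P,Q$ are nonzero real polynomials on $\mathbb R^n$ with $\deg P+\deg Q\le m$. Then, for $t>0$,*

$$
\mathbb P\big(\|\nabla F(g)\|>t\,|F(g)|\big)\le 12m/t .
$$

*Proof* First let $T$ be a real trigonometric polynomial of exact degree $D\ge1$, and put $w=e^{i\theta}$. Factor the polynomial $w^DT$. On the unit circle we have $|w-a|=|1-\bar aw|=|a|\,|1-w/a|$ for $a\neq 0$. Therefore

$$
|T(\theta)|=\text{const}\cdot\prod_{j=1}^{2D}|1-\zeta_jw|,\qquad|\zeta_j|\le1 .
$$

Differentiating the logarithm gives $T'/T=\operatorname{Im}\Phi(w)$, where

$$
\Phi(w)=\frac12\sum_{j=1}^{2D}\frac{1+\zeta_jw}{1-\zeta_jw}.
$$

We have $\operatorname{Re}\Phi\ge0$ in the unit disc and $\Phi(0)=D$. For $s>0$, the rational function $2\Phi/(\Phi+s)$ is bounded in the disc, hence analytic on its closure. Its real part equals

$$
1+\frac{|\Phi|^2-s^2}{|\Phi+s|^2}.
$$

This is nonnegative, and it is at least $1$ where $|\Phi|\ge s$. By the mean value property, the fraction of angles $\theta$ with $|T'/T|>s$ is at most $2D/(D+s)\le2D/s$. The same bound is trivial for a nonzero constant $T$.

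Now put $g_\theta=g\cos\theta+g'\sin\theta$. Almost surely, $P(g_\theta)$ and $Q(g_\theta)$ are nonzero trigonometric polynomials, of degrees at most $\deg P$ and $\deg Q$. Apply the previous bound to both, at level $s/2$. The fraction of angles with $\big|\frac{d}{d\theta}\ln|F(g_\theta)|\big|>s$ is then at most $4m/s$.

For each $\theta$, the pair $(g_\theta,dg_\theta/d\theta)$ has the law of $(g,g')$. Fubini's theorem gives

$$
\mathbb P\big(|\nabla F(g)^Tg'|>s|F(g)|\big)\le4m/s .
$$

Given $g$, we have $|\nabla F(g)^Tg'|\ge\frac23\|\nabla F(g)\|$ with probability at least $1/2$. Taking $s=2t/3$ proves the lemma. □

## 4 The Determinantal Identities

The first lemma is essentially Joubert's genericity result [15]. We include a short proof.

**Lemma 4.1** *Let $A$ be nonsingular, $1\le k\le n_b$ and $s\in\{-1,0,1\}$. Then $\tau_k^{(s)}$ is a nonzero polynomial of degree $k$ in $c$. For almost every $c$, BiCG and CGS reach $x_*$ within $n_b$ steps without breakdown.*

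*Proof* The determinant is homogeneous of degree $k$ in $c$. Let $\chi$ be the minimal polynomial of $b$. As $c$ ranges over $\mathbb C^n$, $\mu$ ranges over all linear functionals on $\mathbb C[z]/(\chi)$.

Choose a monic divisor $\chi_1$ of $\chi$ of degree $k$. Since $\chi_1(0)\ne0$, the element $z$ is invertible modulo $\chi_1$. Let $\mu(q)$ be the coefficient of $z^{k-1}$ in $z^{-s}q \bmod \chi_1$. Then $H_k^{(s)}$ has ones on its antidiagonal and zeros above it, so it is nonsingular.

Thus $\tau_k^{(s)}$ is a nonzero polynomial, and its real zeros form a null set. Finally, $R_{n_b}=\chi/\chi(0)$ by uniqueness. □

**Lemma 4.2** *Suppose the first $k$ steps are free of breakdown. Let $b,c$ depend differentiably on a parameter, and denote derivatives by a dot.*

(i) *If $A$ is nonsingular and $E_k=\mu(R_k^2/z)$, then*

$$
E_k=\frac{\tau^{(-1)}_{k+1}}{\tau_k^{(1)}},\qquad
E_k=c^Tq(A)R_k(A)x_*\ \ \text{for all }q\in\Pi_k,\qquad
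\dot E_k=\dot\mu(R_k^2/z). \tag{5}
$$

*In particular, $\nabla_cE_k=R_k(A)^2x_*$.*

(ii) *For any $A$, if $\bar S_k=S_k/\ell_k$ and $F_k=\mu(z\bar S_k^2)$, then $F_k=\tau^{(1)}_{k+1}/\tau^{(1)}_k$ and $\dot F_k=\dot\mu(z\bar S_k^2)$.*

*Proof* The Gram matrix of the form $(p,q)\mapsto\mu(pq/z)$ in the basis $1,z,\dots,z^k$ is $H_{k+1}^{(-1)}$. By (2), its Gram matrix in the basis $R_k,z,\dots,z^k$ is $\operatorname{diag}(E_k,H_k^{(1)})$. The change of basis has determinant one, which proves the first identity.

For $q\in\Pi_k$, the polynomial $(q-R_k)/z$ has degree less than $k$. Hence (2) gives the second identity.

Finally,

$$
\dot E_k=\dot\mu(R_k^2/z)+2\mu(R_k\dot R_k/z).
$$

The last term vanishes by (2), because $\dot R_k(0)=0$. Part (ii) follows in the same way from (2) and (3), since the derivative of a monic polynomial of degree $k$ with respect to the parameter has degree less than $k$. □

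## 5 Convergence under Random Perturbations

We now prove the main result. The choice $\bar c=0$ below gives a purely Gaussian shadow vector. The choice $\bar c=b$ with small $\gamma$ perturbs the customary one.

**Theorem 5.1** *Let $A\in\mathbb R^{n\times n}$ be nonsingular, let $b\ne0$ and $\bar c$ be fixed real vectors, and let $c=\bar c+\gamma g$ with $\gamma>0$. Almost surely, BiCG and CGS do not break down. Fix $k\ge1$ and put*

$$
\Theta=\frac{24(2k+1)}{\delta}\left(\frac{\|\bar c\|}{\gamma}+\sqrt{2k+1}+\sqrt{2\ln(2/\delta)}\right).
$$

*With probability at least $1-\delta$, the BiCG iterate $x_k$ and the CGS iterate $x_k^{S}$ satisfy*

$$
\|x_*-x_k^S\|\le\Theta\,\min_{q\in\Pi_k}\|q(A)(x_*-x_k)\|. \tag{6}
$$

*Suppose in addition that $A=V\Lambda V^{-1}$ with $\Lambda$ diagonal and possibly complex. Put $\kappa=\|V\|\|V^{-1}\|$ and $\phi_k=\phi_k(\operatorname{spec}A)$. Then, on the same event,*

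$$
\frac{\|x_*-x_k\|}{\|x_*\|}\le\Theta\,\kappa^2\phi_k,\qquad
\frac{\|x_*-x_k^S\|}{\|x_*\|}\le\big(\Theta\,\kappa\,\phi_k\big)^2 . \tag{7}
$$

*If instead $c=A^T(\bar c+\gamma g)$, the same statements hold with residuals in place of errors and $\|b\|$ in place of $\|x_*\|$.*

*Proof* By Lemma 4.1 there is almost surely no breakdown, and we may assume $k<n_b$. The two errors are $R_k(A)x_*$ and $R_k(A)^2x_*$.

By Lemmas 4.1 and 4.2, $E_k$ is a quotient of nonzero polynomials in $g$ whose degrees add up to at most $2k+1$. Its gradient is $\gamma R_k(A)^2x_*$. Lemma 3.1 gives, with probability at least $1-\delta/2$,

$$
\gamma\,\|R_k(A)^2x_*\|\le\frac{24(2k+1)}{\delta}\,|E_k|. \tag{8}
$$

Let $Z$ be the orthogonal projector onto $\mathcal K_{2k+1}(A,x_*)$, a space that does not depend on $g$. By (5),

$$
|E_k|\le\|Zc\|\,\|q(A)R_k(A)x_*\|\qquad(q\in\Pi_k).
$$

By (4), with probability at least $1-\delta/2$,

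$$
\|Zc\|\le\|\bar c\|+\gamma\Big(\sqrt{2k+1}+\sqrt{2\ln(2/\delta)}\Big).
$$

Together with (8), these two bounds prove (6).

Now let $A$ be diagonalizable, and put $y=V^{-1}x_*$ and $a=\|R_k(\Lambda)y\|$. Taking in (6) a minimizer of (1), we get

$$
\|R_k(A)^2x_*\|\le\Theta\,\|V\|\,\phi_k\,a. \tag{9}
$$

By the Cauchy–Schwarz inequality and (9),

$$
a^2=\sum_j|R_k(\lambda_j)^2y_j|\,|y_j|\le\|R_k(\Lambda)^2y\|\,\|y\|\le\Theta\,\kappa\,\phi_k\,a\,\|y\| .
$$

Hence $a\le\Theta\kappa\phi_k\|V^{-1}\|\|x_*\|$. The first bound in (7) follows from $\|R_k(A)x_*\|\le\|V\|a$, and the second from (9).

If $c=A^T(\bar c+\gamma g)$, then $E_k=(\bar c+\gamma g)^Tq(A)R_k(A)b$ and $\nabla_gE_k=\gamma R_k(A)^2b$. The same argument applies with $b$ in place of $x_*$. □

**Observation 5.1** Neither the factor $\phi_k$ nor the order $1/\delta$ can be removed from the BiCG bound.

If all the entries of $y=V^{-1}x_*$ satisfy $|y_j|\ge\omega\|y\|$, then every vector in $\mathcal K_k(A,b)$ has relative error at least $\omega\phi_k/\kappa$. In this case BiCG is within a factor $\Theta\kappa^3/\omega$ of the best vector in the Krylov space.

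For $A=\operatorname{diag}(1,-1)$, $b=(1,1)^T$ and $c=g$, the relative error at step one is $(1+\alpha_0^2)^{1/2}$. Here $\alpha_0$ has a Cauchy distribution, so the error is of order $1/\delta$ with probability $\delta$.

A bound valid for all steps at once follows by replacing $\delta$ with $\delta/(k(k+1))$ at step $k$.

### 5.1 Arbitrary Matrices and a Rank-One Perturbation

For defective or highly nonnormal matrices, the eigenvalue bound for GMRES is usually replaced by a pseudospectral one [20]. Let $\Omega\subset\mathbb C$ be a bounded open set with piecewise smooth boundary $\Gamma$, such that for some $\eta>0$

$$
0\notin\overline\Omega,\qquad \operatorname{spec}A\subset\Omega,\qquad\|(zI-A)^{-1}\|\le1/\eta\quad(z\notin\Omega). \tag{10}
$$

Then GMRES reduces the residual by the factor $\operatorname{length}(\Gamma)\,\phi_k(\Omega)/(2\pi\eta)$ or better. We show that CGS attains the rate $\phi_k(\Omega)^2$. The method uses $\eta$, but it does not need to know $\Omega$.

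The additional ingredient is the averaging of a fractional moment over a rank-one perturbation, a device from the theory of random operators [21].

**Theorem 5.2** *Let $A$ be real with $\|A\|\le1$, let $\|b\|=1$, and assume (10). Put*

$$
L=\frac1{2\pi}\int_\Gamma\frac{|dz|}{|z|},\qquad\nu=\sqrt n+\sqrt{2\ln(4/\delta)},\qquad w=\frac{\eta}{4\nu}\,g' .
$$

*Apply CGS with shadow vector $c=g$ to the system $(A+bw^T)y=b$, and denote the iterates by $y_k$ and the residuals by $s_k$. Almost surely there is no breakdown. For each $k\ge1$, with probability at least $1-\delta$,*

$$
\|s_k\|\le C\,\frac{k^2\nu^3}{\delta^4}\left(\frac{L}{\eta}\,\phi_k(\Omega)\right)^2, \tag{11}
$$

*where $C$ is an absolute constant. On the same event, if $\|s_k\|\le1$, then $x=y_k/(1-w^Ty_k)$ satisfies $\|b-Ax\|\le3\|s_k\|$.*

*Proof* Put $\tilde A=A+bw^T$. This matrix is almost surely nonsingular, and $\mathcal K_j(\tilde A,b)=\mathcal K_j(A,b)$ for all $j$. Conditioning on $w$ and using Lemma 4.1, we see that there is almost surely no breakdown, and that (11) needs a proof only for $k<n_b$. Below, $\mu$, $R_k$ and $E_k$ refer to $(\tilde A,b,c)$, so that $s_k=R_k(\tilde A)^2b$.

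*Step 1: three likely events.* Put $M=48(2k+1)/\delta$. Each of the inequalities

$$
\|c\|\le\nu,\qquad\|w\|\le\eta/4,\qquad\|\tilde A^{-1}s_k\|\le M|E_k| \tag{12}
$$

fails with probability at most $\delta/4$. For the first two this is (4). For the third it follows from Lemmas 3.1 and 4.2, conditionally on $w$.

Note that $\eta\le1$, by (10) at $z=0$. Hence (12) implies

$$
\operatorname{spec}\tilde A\subset\Omega,\qquad\|(zI-\tilde A)^{-1}\|\le\frac4{3\eta}\ \ (z\notin\Omega),\qquad\|s_k\|\le2M|E_k|. \tag{13}
$$

*Step 2: a contour estimate.* Whenever $R_k(z)\ne0$, let $x(z)=q_z(\tilde A)b$, where

$$
q_z(\lambda)=\frac{1-R_k(\lambda)/R_k(z)}{z-\lambda}
$$

is a polynomial of degree less than $k$. Then

$$
(zI-\tilde A)x(z)=b-R_k(\tilde A)b/R_k(z). \tag{14}
$$

Put $\psi_k(z)=c^Tx(z)$. Assume (12), and define on $\Gamma$

$$
\psi(z)=c^T(zI-\tilde A)^{-1}b,\qquad W(z)=c^T(zI-\tilde A)^{-1}R_k(\tilde A)b .
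$$

By (14), $W/R_k=\psi-\psi_k$. Applying (2) to the polynomial $\lambda\mapsto(R_k(z)-R_k(\lambda))/(z-\lambda)$ gives

$$
R_k(z)W(z)=c^T(zI-\tilde A)^{-1}s_k .
$$

Multiplying these two identities, we obtain, except at finitely many points of $\Gamma$,

$$
|W(z)|^2\le\frac{2\nu}{\eta}\,\|s_k\|\,|\psi(z)-\psi_k(z)|. \tag{15}
$$

For $q\in\Pi_k$, the function $q(z)/z$ is analytic near $\overline\Omega$. By (5) and Cauchy's formula,

$$
E_k=\frac1{2\pi i}\int_\Gamma\frac{q(z)}z\,W(z)\,dz .
$$

Choose $q$ optimal for $\Omega$, and put

$$
J=\frac1{2\pi}\int_\Gamma|\psi-\psi_k|^{1/2}\,\frac{|dz|}{|z|}.
$$

Then (13) and (15) give $\|s_k\|\le2M\phi_k(\Omega)\,(2\nu\|s_k\|/\eta)^{1/2}J$, that is,

$$
\|s_k\|\le\frac{8\nu M^2}{\eta}\,J^2\,\phi_k(\Omega)^2. \tag{16}
$$

*Step 3: averaging.* In this step we do not assume (12). Write $w=w_\perp+tc$ with $w_\perp\perp c$, and condition on $c$ and $w_\perp$. Then $t$ is Gaussian with standard deviation $\eta/(4\nu\|c\|)$. Also $\tilde A=A_0+tbc^T$, where $A_0=A+bw_\perp^T$ is fixed.

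The spaces $\mathcal K_k(\tilde A,b)$ and $\mathcal K_k(\tilde A^T,c)$ do not depend on $t$. Let the columns of $X$ and $Y$ be fixed bases of them. Almost surely $Y^TX$ is invertible, because $\tau_k^{(0)}\ne0$. Hence, for all but finitely many $z$, the number

$$
\zeta=c^TX\big(Y^T(zI-A_0)X\big)^{-1}Y^Tb
$$

is defined, and it does not depend on $t$.

By (2), $Y^TR_k(\tilde A)b=0$. Multiplying (14) by $Y^T$ therefore gives

$$
Y^T(zI-A_0)x(z)=\big(1+t\psi_k(z)\big)Y^Tb .
$$

Since $x(z)$ lies in the complex span of the columns of $X$, it follows that $\psi_k(z)=(1+t\psi_k(z))\zeta$. Thus either $\psi_k(z)=0$, or

$$
|\psi_k(z)|=|1/\zeta-t|^{-1}\le|t-\operatorname{Re}(1/\zeta)|^{-1}.
$$

If a real random variable $t$ has density at most $D$, then $\mathbb E|t-a|^{-1/2}\le2\sqrt{2D}$ for every real $a$. When $\|c\|\le\nu$, we may take $2D=4\nu^2/\eta$. So the conditional expectation of $|\psi_k(z)|^{1/2}$ is at most $4\nu/\sqrt\eta$. By Tonelli's theorem and Markov's inequality, the event

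$$
\|c\|\le\nu\quad\text{and}\quad\frac1{2\pi}\int_\Gamma|\psi_k|^{1/2}\,\frac{|dz|}{|z|}>\frac{16\nu L}{\delta\sqrt\eta} \tag{17}
$$

has probability at most $\delta/4$.

*Step 4: conclusion.* With probability at least $1-\delta$, (12) holds and (17) does not occur. Since $\nu\ge2$, we then have $|\psi|\le2\nu/\eta\le\nu^2/\eta$ on $\Gamma$. Hence $J\le17\nu L/(\delta\sqrt\eta)$, and (16) gives (11).

If moreover $\|s_k\|\le1$, then $\|y_k\|=\|\tilde A^{-1}(b-s_k)\|\le8/(3\eta)$, so $|w^Ty_k|\le2/3$. The identity $b-Ax=s_k/(1-w^Ty_k)$ completes the proof. □

**Observation 5.2** Suppose $\|A\|\le1$ and $A+A^T\succeq2\theta I$ with $\theta>0$. Then (10) holds with $\eta=\theta/2$ and $\Omega=\{|z|<3/2,\ \operatorname{Re}z>\theta/2\}$, and $L\le3/\theta$. The polynomial $(1-2\theta z/9)^k$ gives $\phi_k(\Omega)^2\le(1-\theta^2/9)^k$. So the perturbed CGS method converges linearly, with high probability, for every such matrix, whatever its Jordan structure.

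### 5.2 Newton's Equation and Negative Curvature

For CG we have $c=b$, so we perturb the right-hand side.

**Theorem 5.3** *Let $A$ be real symmetric, and apply CG with $b=\bar b+\gamma g$, where $\gamma>0$.*

(i) *If $A$ is nonsingular, there is almost surely no breakdown. For each $k\ge1$, with probability at least $1-\delta$,*

$$
\frac{\|A^{-1}b-x_k\|}{\|A^{-1}b\|}\le\frac{12(2k+1)\|b\|}{\gamma\delta}\,\phi_k(\operatorname{spec}A).
$$

(ii) *Let $\lambda_1=\lambda_{\min}(A)<0$, with $A$ possibly singular. Almost surely there is an index $k<n$ with $\sigma_0,\dots,\sigma_{k-1}>0$ and $\sigma_k<0$. For each integer $K\ge1$, with probability at least $1-\delta$, either $k\ge K$ or*

$$
\frac{p_k^TAp_k}{\|p_k\|^2}\le\frac{\lambda_1}{96K^2}\left(\frac{\gamma\delta}{\|b\|}\right)^3. \tag{18}
$$

*In particular, (18) holds with $K=n$ with probability at least $1-\delta$.*

*Proof* Let $m$ be the number of distinct nonzero eigenvalues of $A$. For $j\le m$, each $\tau_j^{(s)}$ is a nonzero polynomial of degree $2j$ in $b$. To see this, take for $b$ a sum of $j$ eigenvectors with distinct nonzero eigenvalues. Then $H_j^{(s)}$ is congruent, through a Vandermonde matrix, to a nonsingular diagonal matrix. So the first $m$ steps are almost surely free of breakdown.

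(i) We may assume $k<m$. Now $E_k$ is a quotient of polynomials whose degrees add up to $4k+2$, and $\nabla_gE_k=2\gamma R_k(A)^2x_*$. Put $e=R_k(A)x_*$. By Lemma 3.1 and (5), with probability at least $1-\delta$,

$$
\|e\|^2\le\|R_k(A)^2x_*\|\,\|x_*\|\le\frac{12(2k+1)}{\gamma\delta}\,|E_k|\,\|x_*\|,\qquad|E_k|\le\|b\|\,\phi_k(\operatorname{spec}A)\,\|e\| .
$$

This proves (i).

(ii) Almost surely $b$ has a nonzero component in every eigenspace. Then $H_m^{(1)}$ is congruent to a diagonal matrix with a negative entry. By (3) and Sylvester's criterion, one of $\sigma_0,\dots,\sigma_{m-1}$ is negative. If $k$ is the first such index, then $H_k^{(1)}\succ0$.

We first bound the cancellation in the pivots. Put $t=48K^2/\delta$, and apply Lemma 3.1 to the functions $F_j$ of Lemma 4.2, for $j<\min\{K,m\}$. Since $\sum_{j<K}12(4j+2)/t=\delta/2$, with probability at least $1-\delta/2$ we have

$$
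2\gamma\|AS_j(A)^2b\|\le t\,|\sigma_j|
$$

for all these $j$. Writing $|A|=(A^2)^{1/2}$ and using the Cauchy–Schwarz inequality, we get

$$
p_j^T|A|p_j\le\|b\|\,\|AS_j(A)^2b\|\le\frac{24K^2\|b\|}{\gamma\delta}\,|\sigma_j|. \tag{19}
$$

Next we show that the roots of $S_k$ are positive. If $S_k=(z-\theta)q$, then (2) gives $\theta\,\mu(zq\bar q)=\mu(z^2q\bar q)$. Since $H_k^{(1)}\succ0$, we have $\mu(zq\bar q)>0$. In particular $Aq(A)b\ne0$, so $\mu(z^2q\bar q)=\|Aq(A)b\|^2>0$. Thus $\theta>0$.

It follows that $|S_k(\lambda)|\le|S_k(\lambda_1)|$ whenever $|\lambda|\le|\lambda_1|$. Let $b_1$ be the component of $b$ along a fixed unit eigenvector for $\lambda_1$, and put $U=p_k^T|A|p_k/|\lambda_1|$. Then $S_k(\lambda_1)^2b_1^2\le U$.

The eigenvalues with $|\lambda|\ge|\lambda_1|$ contribute at most $U$ to $\|p_k\|^2$. The others contribute at most $S_k(\lambda_1)^2(\|b\|^2-b_1^2)$. Hence

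$$
\|p_k\|^2\le U\,\|b\|^2/b_1^2. \tag{20}
$$

Finally, $|b_1|\ge\gamma\delta/2$ with probability at least $1-\delta/2$. If $k<K$, then (19), (20) and $\sigma_k<0$ give (18). □

**Corollary 5.1** *At outer iteration $j$, apply CG to $\nabla^2f(\xi_j)$ with right-hand side $-\nabla f(\xi_j)+\gamma_jg_j$, where $g_j$ is a fresh standard Gaussian vector. Suppose that $\xi_j$ and $\gamma_j>0$ are determined by the past, and that $\|\nabla f(\xi_j)\|\le G\gamma_j$ for a constant $G$. Continue until $r_k=0$ or $\sigma_k\le0$, which takes at most $n$ steps. If $\sigma_k<0$, let $d_j=\pm p_k/\|p_k\|$, with the sign chosen so that $\nabla f(\xi_j)^Td_j\le0$. Otherwise let $d_j=0$. Then Assumption 2.1 holds almost surely.*

*Proof* Boundedness and (a) hold by construction. Put

$$
\omega=\big[768\,n^2(G+2\sqrt n)^3\big]^{-1}.
$$

Use Theorem 5.3(ii) with $K=n$ and $\delta=1/2$, together with $\mathbb P(\|g_j\|>2\sqrt n)\le1/4$. Given the past, if $\lambda_{\min}(\nabla^2f(\xi_j))\le-a<0$, then $d_j^T\nabla^2f(\xi_j)d_j\le-\omega a$ with probability at least $1/4$.

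By Lévy's conditional Borel–Cantelli lemma, almost surely the second inequality holds infinitely often whenever the first one does. Taking $a=1,1/2,1/3,\dots$ proves (b). □

## 6 Infinitesimal Perturbations with Five Grossdigits

An infinitesimal perturbation has a different purpose: it reproduces the unperturbed Petrov–Galerkin iterates. Many breakdowns may have to be crossed, even for CG. For example, let $A$ be tridiagonal with zero diagonal and unit off-diagonal entries, and let $b$ be the first unit vector. Then $H_k^{(1)}$ is singular for every odd $k$.

Each crossing cancels leading terms, so one might expect the number of terms needed to grow with the number of breakdowns. We show that it does not. A similar absence of accumulation was conjectured by Robbins for Dodgson condensation, and proved by Kedlaya and Propp for number friezes [22]. See also [23] for related work on $p$-adic precision.

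Put $\epsilon=①^{-1}$ and work with real formal Laurent series in $\epsilon$. Their coefficients are the grossdigits. In this section $|a|=2^{-j}$ if the leading term of $a$ has order $\epsilon^j$, and $|0|=0$. Thus $|a+a'|\le\max\{|a|,|a'|\}$, and $|a|<1$ means that $a$ is infinitesimal or zero. For vectors, matrices and polynomials, $|\cdot|$ is the maximum over the entries or coefficients.

In *$N$-grossdigit arithmetic*, each operation is followed by truncation to $N$ consecutive terms, starting from the leading one. Its relative error is at most $u=2^{-N}$. Computed quantities carry a tilde.

**Lemma 6.1** *Let $|A|,|b|,|c|\le1$. Suppose $|(H_j^{(s)})^{-1}|\le B$ for $s=0,1$ and $1\le j\le k$, where $B>1$ and $uB^5\le1$. Then $k$ computed steps of BiCG are free of breakdown, and $|\tilde x_j-x_j|\le uB^4$ for $j\le k$.*

*Proof* *Step 1: a single three-term recurrence.* On pairs of vectors define $T(x,y)=(Ay,x)$ and $\hat T(\hat x,\hat y)=(A^T\hat y,\hat x)$. These maps are adjoint for the pairing

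$$
\langle(\hat x,\hat y),(x,y)\rangle=\hat x^Tx+\hat y^TAy .
$$

Put $v_0=(b,0)$, $\hat v_0=(c,0)$ and $\mathcal L(q)=\langle\hat v_0,q(T)v_0\rangle$. Then $\mathcal L(t^{2j})=\mu(z^j)$, the odd moments vanish, and $|\mathcal L(q)|\le|q|$.

After a permutation, each moment matrix of $\mathcal L$ of order at most $2k$ is a direct sum of matrices $H^{(0)}$ and $H^{(1)}$ of order at most $k$. Hence $\mathcal L$ has monic orthogonal polynomials $P_0,\dots,P_{2k}$, of alternating parity, with $h_i=\mathcal L(P_i^2)\ne0$ for $i<2k$. They satisfy

$$
P_{i+1}=tP_i-a_iP_{i-1},\qquad a_i=h_i/h_{i-1}\qquad(1\le i<2k).
$$

By (2), $R_j(t^2)=\ell_jP_{2j}(t)$ and $tS_j(t^2)=\ell_jP_{2j+1}(t)$.

*Step 2: propagation of errors.* For $i<2k$, the coefficient matrix of the kernel $K_i(s,t)=\sum_{l\le i}P_l(s)P_l(t)/h_l$ is an inverse moment matrix. So $|K_i|\le B$. Taking the difference of consecutive kernels gives $|P_i|^2\le B|h_i|$.

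In the Christoffel–Darboux formula

$$
h_i(s-t)K_i(s,t)=P_{i+1}(s)P_i(t)-P_i(s)P_{i+1}(t),
$$

the two products have no monomial in common, by parity. Hence $|P_i||P_{i+1}|\le B|h_i|$. With $\omega_i=\max\{|P_i|,|P_{i+1}|\}$, these bounds and the recurrence give

$$
|P_i|\,\omega_i\le B|h_i|,\qquad|a_i||P_{i-1}|\le\omega_i. \tag{21}
$$

Let $Q_i(t)$ be the result of applying $\mathcal L$, in the variable $s$, to $(P_i(t)-P_i(s))/(t-s)$. These polynomials obey the same recurrence as the $P_i$. They satisfy $|Q_i|\le|P_i|$ and $P_iQ_{i+1}-Q_iP_{i+1}=h_i$. Therefore the solution of

$$
y_0=y_1=0,\qquad y_{i+1}=Ty_i-a_iy_{i-1}+f_i \tag{22}
$$

is $y_m=\sum_{i=1}^{m-1}h_i^{-1}(P_iQ_m-Q_iP_m)(T)f_i$. By (21),

$$
|f_i|\le\theta\,\omega_i\ \ (1\le i<m)\quad\Longrightarrow\quad|y_m|\le\theta B|P_m|. \tag{23}
$$

The same implication holds for polynomials $y_i$, with $T$ replaced by multiplication by $t$.

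*Step 3: the computed recurrence.* Put $\tilde\ell_j=\prod_{i<j}(-\tilde\alpha_i)$, and define

$$
v_{2j}=\frac{(\tilde r_j,0)}{\tilde\ell_j},\qquad v_{2j+1}=\frac{(0,\tilde p_j)}{\tilde\ell_j},\qquad
\tilde h_{2j}=\frac{\tilde\rho_j}{\tilde\ell_j^2},\qquad\tilde h_{2j+1}=\frac{\tilde\sigma_j}{\tilde\ell_j^2}.
$$

Also put $\tilde a_{2j+1}=1/\tilde\alpha_j$ and $\tilde a_{2j+2}=\tilde\beta_j/\tilde\alpha_j$. Define $\hat v_i$ in the same way from the computed shadow vectors. All estimates for $v_i$ below hold for $\hat v_i$ as well.

As long as the $\tilde h_i$ are nonzero, Table 1 gives $v_1=Tv_0$ and

$$
v_{i+1}=Tv_i-\tilde a_iv_{i-1}+f_i,\qquad|f_i|\le u\max\{|v_i|,|\tilde a_i||v_{i-1}|\},
$$

$$
|\tilde h_i-\langle\hat v_i,v_i\rangle|\le u|\hat v_i||v_i|,\qquad|\tilde a_i\tilde h_{i-1}/\tilde h_i-1|\le u .
$$

Let $\tilde P_i$ be the monic polynomials generated by the coefficients $\tilde a_i$, and put $e_i=v_i-\tilde P_i(T)v_0$. We claim that, for $i<2k$,

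$$
|\tilde P_i-P_i|\le uB^3|P_i|,\qquad|e_i|\le uB|P_i|,\qquad|\tilde h_i/h_i-1|\le uB^2. \tag{24}
$$

Assume (24) for $i<m$. For these $i$ we have $\tilde h_i\ne0$ and $|\tilde P_i|,|v_i|\le|P_i|$. For $1\le i<m$ we also have $|\tilde a_i-a_i|\le uB^2|a_i|$.

The differences $\tilde P_i-P_i$ solve (22) with forcing $(a_i-\tilde a_i)\tilde P_{i-1}$, of size at most $uB^2\omega_i$. The vectors $e_i$ solve (22) with forcing $f_i+(a_i-\tilde a_i)e_{i-1}$, of size at most $u\omega_i$. So (23) proves the first two bounds in (24) for $i=m$.

These two bounds give $|\tilde h_m-\mathcal L(\tilde P_m^2)|\le uB|P_m|^2$. By orthogonality,

$$
|\mathcal L(\tilde P_m^2)-h_m|=\big|\mathcal L\big((\tilde P_m-P_m)^2\big)\big|\le u^2B^6|P_m|^2\le uB|P_m|^2 .
$$

Since $|P_m|^2\le B|h_m|$, the third bound follows. This proves (24), and hence there is no breakdown.

*Step 4: the iterates.* By (24), $|\tilde\ell_{j+1}/\ell_{j+1}-1|\le uB^2$ for $j<k$. Consequently

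$$
|\tilde\alpha_j\tilde p_j-\alpha_jp_j|\le uB^3|\alpha_jS_j| .
$$

The coefficients of $(1-R_j)/z$ solve a linear system with matrix $H_j^{(1)}$ and a right-hand side of moments. Hence $|R_j|\le B$. Since $\alpha_jzS_j=R_j-R_{j+1}$, we get $|\alpha_jS_j|\le B$.

Each computed increment of $x_j$ therefore has error at most $uB^4$. Rounding the increments and their sums contributes at most $uB$. The ultrametric inequality completes the proof. □

**Theorem 6.1** *Let $A,b,c$ be real, and carry out one of the following computations in five-grossdigit arithmetic.*

(i) *If $A=A^T$ and $c=b\neq0$, perform $n_b$ steps of CG with matrix $A+\epsilon I$ and right-hand side $b$.*

(ii) *In general, perform $n$ steps of BiCG with matrix $\operatorname{diag}(A,D)$, right-hand side $(b,\mathbf 1)$ and shadow vector $(c,\epsilon\mathbf 1)$. Here $D=\operatorname{diag}(1,\dots,n)$ and $\mathbf 1=(1,\dots,1)^T$.*

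*Then no breakdown occurs. At each of these steps $k$ for which the unperturbed matrix $H_k^{(1)}$ is nonsingular, the first $n$ components of $\tilde x_k$ equal the $k$th Petrov–Galerkin iterate of $(A,b,c)$, up to infinitesimals.*

*Proof* In case (i), let the columns of $X$ be the real Lanczos basis of $\mathcal K_k(A,b)$. The Krylov matrix of $A+\epsilon I$ equals $XU$, where $U$ is triangular, has entries polynomial in $\epsilon$, and has a real nonzero diagonal. So $|U|,|U^{-1}|\le1$. The two moment matrices are $U^TU$ and $U^T(X^TAX+\epsilon I)U$.

In case (ii), the moment matrices are $H_k^{(s)}+\epsilon G_k^{(s)}$, where $H_k^{(s)}$ is real symmetric and $G_k^{(s)}$ is real positive definite for $k\le n$.

A real congruence reduces both $X^TAX+\epsilon I$ and $H_k^{(s)}+\epsilon G_k^{(s)}$ to diagonal matrices with entries $\lambda+\epsilon$, where $\lambda$ is real. Since $|(\lambda+\epsilon)^{-1}|\le2$, Lemma 6.1 applies with $B=2$ and $u=2^{-5}$. Thus each computed iterate equals the exact perturbed one, up to infinitesimals.

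If the unperturbed $H_k^{(1)}$ is nonsingular, the inverse of its perturbation is a power series in $\epsilon$ with constant term $(H_k^{(1)})^{-1}$. Hence the exact perturbed iterate reduces to the unperturbed one at $\epsilon=0$. □

## 7 Conclusions

We have shown that perturbing the data, as an alternative to planar and look-ahead steps, gives the plain recurrences provable guarantees. A Gaussian shadow vector gives BiCG the spectral convergence bound of full GMRES on diagonalizable matrices, up to an explicit factor that involves $\kappa$ but not the dimension. A further rank-one perturbation gives CGS a pseudospectral bound on every real nonsingular matrix. The same argument yields the negative curvature conditions sought in [10], almost surely and from plain CG. For infinitesimal perturbations, a fixed number of grossdigits is enough.

The results have several limits.

- Section 5 does not cover floating-point rounding, and Sect. 6 assumes exact operations on the individual grossdigits.
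- The pseudospectral bound is proved for CGS with the rank-one perturbation, and not for BiCG.
- The fraction of $\lambda_{\min}$ in (18) is small for large $n$. Corollary 5.1 may need $n$ inner steps, as does the analysis in [10].
- Theorem 6.1 recovers the Petrov–Galerkin iterates that exist, so it does not remove an incurable breakdown.
- We do not claim that the powers of $k$ and $\kappa$, or the number five, are minimal.

A floating-point version of Theorem 5.1 is the most natural next problem.
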